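# IMPROVING EVERY SAMPLED TASK: THE COMPLEXITY OF MINI-BATCH MULTI-OBJECTIVE META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When meta-learning is treated as multi-objective optimization with one objective per task, a solver can inspect only a mini-batch of $k$ tasks in each iteration. The multiple-gradient descent algorithm (MGDA) improves all the sampled tasks, but need not converge. Existing convergent alternatives give up this per-task guarantee. In this paper, we ask whether a solver that aggregates only the current mini-batch can have both properties. We show that it can, for every $k$. The proposed solver multiplies the tasks' directional derivatives, never increases a sampled loss, and reaches an $\epsilon$-Pareto stationary point in $O(\epsilon^{-2k-2})$ iterations, regardless of the dimension and the number of tasks. The exponent is optimal up to an absolute constant factor: every such solver needs $\epsilon^{-\Omega(k)}$ iterations. Moreover, a cost exponential in $k$ persists until $k$ is of order $\epsilon^{-2}$, where the complexity collapses to $O(\epsilon^{-2})$. Thus, very small and very large mini-batches are tractable, while intermediate ones are not.

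## 1 INTRODUCTION

Meta-learning trains a shared parameter on many related tasks, usually by minimizing their average loss (Finn et al., 2017). An update that lowers the average can raise the loss of an individual task. For this reason, Yu et al. (2023) treat every task as a separate objective in a multi-objective optimization (MOO) problem.

Gradient-based MOO solvers such as MGDA (Fliege & Svaiter, 2000; Désidéri, 2012) move in a direction that improves all objectives. With millions of tasks, this direction can only be computed for a mini-batch. Yu et al. (2023) observe experimentally that mini-batch MGDA performs poorly, as does the mini-batch version of their improvement function. They replace these with a learned reweighting of the tasks, SIMOL, for which they state a rate of $O(\epsilon^{-8})$. However, a reweighted step can again harm a task in the very mini-batch from which it was computed.

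This leaves a basic question. Is the failure specific to MGDA, or is improving every sampled task incompatible with convergence? There is reason to suspect the latter. If one task disagrees with all the others, it can block an update when it is sampled, but it can never reverse the updates made in its absence.

We show that the two requirements are compatible, and determine the price of combining them. Our main contributions are as follows: (i) For every mini-batch size $k$, we give an explicit solver that never increases a sampled loss and converges to Pareto stationarity. (ii) We prove that the optimal iteration complexity of such solvers is $\epsilon^{-\Theta(k)}$. (iii) We prove an $e^{\Omega(k)}$ lower bound for all $k$ up to a constant multiple of $\epsilon^{-2}$. It holds for every non-conflicting aggregator, even with adaptive learning rates and momentum, and its range of $k$ is optimal up to a constant.

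## 2 BACKGROUND

**Multi-Objective Meta-Learning.** Let $w\in\mathbb R^d$ be the shared parameter, and $f_\tau(w)=\mathcal L_\tau(w_\tau^*(w))$ be the loss of task $\tau$ after adaptation. The problem is
$$\min_w\,[f_1(w),\dots,f_m(w)].\tag{1}$$
Let $\mathcal P(L,G,\Delta)$ be the class of problems (1), with any $m$ and $d$, in which every $f_\tau$ is nonnegative and $L$-smooth, $\|\nabla f_\tau\|\le G$, and $f_\tau(0)\le\Delta$. We write $F=\frac1m\sum_\tau f_\tau$ and $t_+=\max\{t,0\}$. For an accuracy $0<\epsilon\le G$, we put
$$K=G/\epsilon .$$

**Definition 2.1.** *($\epsilon$-Pareto stationarity) Let $\rho(w)$ be the distance from $0$ to the convex hull of $\nabla f_1(w),\dots,\nabla f_m(w)$. A point $w$ is $\epsilon$-Pareto stationary if $\rho(w)\le\epsilon$.*

Note that $\rho(w)\le\|\nabla F(w)\|$.

**Mini-Batch Solvers.** Starting from $w^0=0$, iteration $s$ draws a mini-batch $B$ of $k$ tasks, independently and uniformly. It computes their gradients $g_1,\dots,g_k$ at $w^s$ and sets
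$$w^{s+1}=w^s-\beta_sA(g_1,\dots,g_k).\tag{2}$$
Here, the *aggregator* $A$ is any Borel map, and $\beta_s\ge0$ is any prescribed sequence of learning rates. Both may depend on $m,d,k,L,G,\Delta$ and $\epsilon$. Quinton & Rey (2024) call (2) stochastic sub-Jacobian descent.

**Definition 2.2.** *(Non-conflicting aggregator) (Quinton & Rey, 2024) $A$ is non-conflicting if $\langle g_i,A(g_1,\dots,g_k)\rangle\ge0$ for all inputs and all $i$.*

Examples include MGDA, which returns the minimum-norm point of $\operatorname{conv}\{g_1,\dots,g_k\}$, as well as Nash-MTL (Navon et al., 2022) and UPGrad (Quinton & Rey, 2024).

**Known Guarantees.** When all $m$ gradients are used, Hu et al. (2026) prove convergence for every non-conflicting direction in their convex hull. Quinton & Rey (2024) prove convergence of UPGrad with all gradients, and test (2) empirically.

A related line of work observes all objectives through noisy gradients. There, several aggregators are known to fail (Zhou et al., 2022), and convergence is restored by growing batches or momentum (Liu & Vicente, 2021; Chen, 2026). Xiao et al. (2023) sample objectives and Tran & Vicente (2026) alternate among them, but neither requires a step to improve $k$ sampled objectives at once. To our knowledge, no earlier work gives a convergent solver with this property for general fixed $k$, or a lower bound for all such solvers.

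## 3 PRODUCT GRADIENT DESCENT (PRODGRAD)

Restricting the improvement function used by Yu et al. (2023) to a mini-batch gives
$$H_B(w,w')=\max_{\tau\in B}\{f_\tau(w)-f_\tau(w')\}.$$
We want $H_B(w^{s+1},w^s)\le0$ in every iteration. Smoothness gives $H_B(w-u,w)\le\frac L2\|u\|^2-\min_i\langle g_i,u\rangle$, which leads to the following definition.

**Definition 3.1.** *(Safe solver) Solver (2) is safe if, for all $s$ and all $g_1,\dots,g_k$ of norm at most $G$, the step $u=\beta_sA(g_1,\dots,g_k)$ satisfies $\langle g_i,u\rangle\ge\frac L2\|u\|^2$ for every $i$.*

Safe steps are non-conflicting and have length at most $2G/L$. Mini-batch MGDA satisfies $\langle g_i,A\rangle\ge\|A\|^2$, so it is safe when $\beta_s\le2/L$.

### 3.1 PRODUCT AGGREGATOR

First consider $d=1$. A safe solver can move only when all $k$ derivatives have the same sign, so its only freedom is the step length. Let this length be the *product* of their magnitudes. By independence, the expected output is
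$$(\mathbb E\,g_+)^k-(\mathbb E\,(-g)_+)^k .$$
This always has the sign of $\mathbb E\,g_+-\mathbb E\,(-g)_+=\mathbb E\,g$. Hence, the rare mini-batches that consist entirely of dissenting tasks correct the direction of the drift.

In higher dimensions, we apply this rule along a Gaussian direction and average:
$$D(g_1,\dots,g_k)=\frac1{M_kG^{k-1}}\;\mathbb E_{u\sim\mathcal N(0,I)}\Big[u\prod_{i=1}^k\langle g_i,u\rangle_+\Big],\qquad M_k=\mathbb E_{Z\sim\mathcal N(0,1)}Z_+^{k+1}.\tag{3}$$
For $k=1$, this gives $D(g)=g$. The following Proposition shows that $D$ protects the sampled tasks through the same inequality as MGDA. All proofs are in Appendix A.

**Proposition 3.2.** *Let $\|g_i\|\le G$ for all $i$. Then:*

*(i) $\langle g_i,D\rangle\ge\|D\|^2$ for every $i$, and so $\|D\|\le G$.*

*(ii) $D=0$ if and only if $0\in\operatorname{conv}\{g_1,\dots,g_k\}$.*

*(iii) $D=\sum_i\gamma_ig_i$, where*
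$$\gamma_i=\frac{\mathbb E\big[\mathbb 1\{Z_i>0\}\prod_{j\ne i}(Z_j)_+\big]}{M_kG^{k-1}},\qquad Z\sim\mathcal N\big(0,[\langle g_i,g_j\rangle]_{i,j}\big).\tag{4}$$

The next Proposition shows that the expected update also descends the average loss over *all* tasks.

**Proposition 3.3.** *At every $w$, $\ \langle\nabla F(w),\mathbb E_BD\rangle\ge\|\nabla F(w)\|^{k+1}/G^{k-1}$.*

The whole procedure is shown in Algorithm 1.

---
**Algorithm 1:** Product Gradient Descent (ProdGrad)

**Input:** mini-batch size $k$, gradient bound $G$, learning rates $0<\beta_s\le1/L$.

1. **for** $s=0,1,\dots,S-1$ **do**
2. &emsp;draw $k$ tasks and compute their gradients $g_1,\dots,g_k$ at $w^s$;
3. &emsp;obtain $\gamma_1,\dots,\gamma_k$ from the $k\times k$ Gram matrix by (4);
4. &emsp;$w^{s+1}=w^s-\beta_s\sum_i\gamma_ig_i$;
---

We count iterations, and treat the $k$-dimensional integrals in (4) as exact.

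The closest earlier idea is the coordinate-wise geometric mean behind the AND-mask of Parascandolo et al. (2021). It takes the $k$th root of the product, which destroys the sign identity above. Using a product to enforce unanimity also recalls the factorized Metropolis filter of Michel et al. (2014).

## 4 CONVERGENCE ANALYSIS

**Theorem 4.1.** *ProdGrad is safe. On every problem in $\mathcal P(L,G,\Delta)$ and for every $k\ge1$:*

*(i) In every iteration, $H_B(w^{s+1},w^s)\le-\frac{\beta_s}2\|D\|^2$. Thus, all sampled losses strictly decrease unless $w^s$ is Pareto stationary for the mini-batch.*

*(ii) If $\beta_s=K^{-k-1}/(2L)$ and $S\ge8L\Delta\epsilon^{-2}K^{2k}$, then $\min_{s<S}\|\nabla F(w^s)\|\le\epsilon$ with probability at least $1/2$. In particular, some iterate is $\epsilon$-Pareto stationary.*

*(iii) If $\sum_s\beta_s=\infty$ and $\sum_s\beta_s^2<\infty$, then $\nabla F(w^s)\to0$ almost surely. If the losses are also convex, every limit point is globally Pareto optimal.*

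For $k=1$, part (ii) is the classical $O(\epsilon^{-4})$ bound for SGD (Ghadimi & Lan, 2013). The bound worsens as $k$ grows. On the other hand, sufficiently large mini-batches are easy. The next Proposition adapts the standard large-batch argument (see, e.g., Chen, 2026), and is included for comparison.

**Proposition 4.2.** *If $k\ge8K^2$ and $S\ge32L\Delta\epsilon^{-2}$, mini-batch MGDA with $\beta_s=1/(2L)$ has $\min_{s<S}\rho(w^s)\le\epsilon$ with probability at least $1/2$.*

## 5 LOWER BOUNDS

One might expect a better aggregator to interpolate between $\epsilon^{-4}$ iterations at $k=1$ and $\epsilon^{-2}$ iterations at $k=8K^2$. We now show that none does. Below, $c,C,k_0$ are positive absolute constants. A solver *fails for $S$ iterations* if there is a problem in $\mathcal P(L,G,\Delta)$ on which, with probability at least $3/4$, $\rho(w^s)>\epsilon$ for all $s<S$.

### 5.1 OPTIMALITY OF THE EXPONENT

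**Theorem 5.1.** *Let $k_0\le k\le K^{1/130}$ and $L\Delta\ge8G^2$. Every safe solver fails for $K^{ck}$ iterations. So does every solver (2) whose steps are non-conflicting and have length at most $2G/L$.*

In the hard problem, most gradients cluster around a hidden vector. Each loss also has rare, steep cliffs that reverse its long-range slope, so following the mini-batch leads uphill in the long run. A common descent direction exists along the whole trajectory. However, an aggregator gains only from mini-batches that meet $\Omega(k)$ cliffs or are nearly degenerate, and these have probability $K^{-\Omega(k)}$.

### 5.2 THE CRITICAL MINI-BATCH SIZE

The next bound loses a logarithm in the exponent. In return, it covers the whole range of $k$ and a larger class of solvers.

**Theorem 5.2.** *Let $k_0\le k\le cK^2$ and $L\Delta\ge Ck^2G^2$. Let $A_0,A_1,\dots$ be any non-conflicting aggregators, and $u_j$ be the output of $A_j$ on the $j$th mini-batch. Suppose that $w^s=-\sum_{j<s}\beta_{s,j}u_j$, where the coefficients $\beta_{s,j}\ge0$ may depend on all gradients seen so far. Then the solver fails for $e^{ck}$ iterations.*

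This covers mini-batch MGDA and UPGrad with any adaptive scalar learning rate and with heavy-ball momentum. It thus gives a worst-case counterpart of the failure observed by Yu et al. (2023), and shows that changing the aggregator cannot remove it.

Let $S^*$ be the smallest number of iterations in which some safe solver reaches $\epsilon$-Pareto stationarity with probability $1/2$ on every problem in $\mathcal P(L,G,\Delta)$. Table 1 summarizes the results. Between the last two rows, multiplying $k$ by a constant takes $S^*$ from $\exp(\Omega(K^2))$ down to a polynomial in $K$.

Table 1: Complexity of safe solvers, with $K=G/\epsilon$. In the first two rows, $L\Delta/G^2$ is at least $Ck^2$ and at most a fixed polynomial in $K$.

| mini-batch size | complexity | upper bound from |
|---|---|---|
| $k_0\le k\le K^{1/130}$ | $S^*=K^{\Theta(k)}$ | ProdGrad |
| $k_0\le k\le cK^2$ | $e^{ck}\le S^*\le K^{O(k)}$ | ProdGrad |
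| $k\ge8K^2$ | $S^*\le\lceil32L\Delta/\epsilon^2\rceil$ | MGDA |

## 6 CONCLUSION

In this paper, we showed that a mini-batch solver can improve every sampled task and still converge, and that the optimal complexity of doing so is $\epsilon^{-\Theta(k)}$. The exponential cost disappears once $k$ is of order $\epsilon^{-2}$, and not before.

The lower bounds use nonconvex losses and exponentially many tasks. They do not cover solvers that average raw gradients over time before aggregating them. We have not optimized the constants. The exact constant in the exponent, and the logarithmic gap in the second row of Table 1, remain open.

## A PROOFS

### A.1 PROOFS OF PROPOSITIONS 3.2 AND 3.3

*Proof.* (of Proposition 3.2) Put $a=M_kG^{k-1}$ and $R(u)=\prod_{j\ne i}\langle g_j,u\rangle_+$. For a unit vector $e$, the Cauchy–Schwarz inequality gives
$$a\langle e,D\rangle\le\mathbb E[\langle e,u\rangle_+\langle g_i,u\rangle_+R]\le\big(\mathbb E[\langle g_i,u\rangle_+^2R]\big)^{1/2}\big(\mathbb E[\langle e,u\rangle_+^2R]\big)^{1/2}.$$
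The first expectation on the right equals $a\langle g_i,D\rangle$. By Hölder's inequality with $k+1$ equal exponents, the second is at most $M_k\prod_{j\ne i}\|g_j\|\le a$. Maximizing over $e$ proves (i).

If $0$ is in the convex hull, the product in (3) vanishes identically. Otherwise, it is positive on a nonempty open set, and so $\langle g_1,D\rangle>0$. This proves (ii).

Part (iii) is Gaussian integration by parts, $\mathbb E[u\,q(u)]=\mathbb E\nabla q(u)$, with $q(u)=\prod_i\langle g_i,u\rangle_+$. $\square$

*Proof.* (of Proposition 3.3) Let $\bar g=\nabla F(w)$ and $p(u)=\frac1m\sum_\tau\langle\nabla f_\tau(w),u\rangle_+$. Then $p\ge0$ and $p(u)-p(-u)=\langle\bar g,u\rangle$. Since the tasks are drawn independently, $a\,\mathbb E_BD=\mathbb E_u[u\,p(u)^k]$. Use the symmetry $u\mapsto-u$, and then $x^k-y^k\ge(x-y)^k$ for $x\ge y\ge0$:
$$a\langle\bar g,\mathbb E_BD\rangle=\mathbb E_u\big[\langle\bar g,u\rangle_+\big(p(u)^k-p(-u)^k\big)\big]\ge\mathbb E_u\langle\bar g,u\rangle_+^{k+1}=M_k\|\bar g\|^{k+1}.\qquad\square$$

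### A.2 PROOFS OF THEOREM 4.1 AND PROPOSITION 4.2

*Proof.* (of Theorem 4.1) Safety and (i) follow from Proposition 3.2 and $\beta_s\le1/L$. Let $x_s=\|\nabla F(w^s)\|/G$. Smoothness and Proposition 3.3 give
$$\mathbb E F(w^{s+1})\le\mathbb EF(w^s)-\beta_sG^2\,\mathbb Ex_s^{k+1}+\tfrac L2\beta_s^2G^2 .$$
Summing over $s$,
$$\sum_{s<S}\beta_s\,\mathbb Ex_s^{k+1}\le\frac\Delta{G^2}+\frac L2\sum_{s<S}\beta_s^2.\tag{5}$$
With the parameters in (ii), this yields $\frac1S\sum_{s<S}\mathbb Ex_s^{k+1}\le\frac12K^{-k-1}$. Markov's inequality proves (ii).

In (iii), (5) shows that $\sum_s\beta_sx_s^{k+1}<\infty$ almost surely, so $\liminf x_s=0$. Also, $|x_{s+1}-x_s|\le L\beta_s$. Each passage from above $2\eta$ to below $\eta$ therefore adds at least $\eta^{k+2}/L$ to this finite sum. Hence there are finitely many such passages for each $\eta>0$, and $x_s\to0$. For convex losses, a limit point minimizes $F$ and thus cannot be dominated. $\square$

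*Proof.* (of Proposition 4.2) Let $\hat g=\frac1k\sum_ig_i$ and $\bar g=\nabla F(w^s)$. The MGDA output satisfies $\langle\hat g,A\rangle\ge\|A\|^2$ and $\|A\|\ge\rho(w^s)$. Thus $\langle\bar g,A\rangle\ge\frac12\|A\|^2-\frac12\|\hat g-\bar g\|^2$, and
$$F(w^{s+1})\le F(w^s)-\frac{\rho(w^s)^2}{8L}+\frac{\|\hat g-\bar g\|^2}{4L}.$$
Since $\mathbb E\|\hat g-\bar g\|^2\le G^2/k$, summing gives $\frac1S\sum_{s<S}\mathbb E\rho(w^s)^2\le8L\Delta/S+2G^2/k\le\epsilon^2/2$. Apply Markov's inequality. $\square$

### A.3 FROM TASK DISTRIBUTIONS TO FINITE PROBLEMS

Both lower bounds use a distribution $\mathcal D$ on smooth functions. In the *ideal run*, each mini-batch consists of $k$ fresh draws from $\mathcal D$.

**Lemma A.1.** *Let $L\Delta\ge8G^2$ and $m=(10kS)^2$. Suppose that there are a unit vector $u^*$ and a set $\mathcal R$ of functions such that:*

*(a) $\mathcal D(\mathcal R)\ge1-1/(10m)$.*

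*(b) Every $f\in\mathcal R$ is $(L/2)$-smooth, has $f(0)\le\Delta/2$, and satisfies $\|\nabla f\|\le G$ and $\langle\nabla f,u^*\rangle>\epsilon$ everywhere.*

*(c) With probability at least $0.9$, the ideal run has $f(w^s)\ge-\Delta/4$ for all $f\in\mathcal R$ and $s<S$.*

*Then the solver fails for $S$ iterations.*

*Proof.* Define $\Psi$ by $\Psi'(t)=\min\{1,4t_+/\Delta\}$ and $\Psi(t)=t$ for $t\ge\Delta/4$. For $f\in\mathcal R$, the function $\hat f=\Psi(f+\Delta/2)$ is positive, has $\hat f(0)\le\Delta$ and $\|\nabla\hat f\|\le G$, and is smooth with constant $L/2+4G^2/\Delta\le L$. Moreover, $\nabla\hat f=\nabla f$ wherever $f\ge-\Delta/4$.

Draw $f_1,\dots,f_m$ independently from $\mathcal D$ and run the solver on them. With probability at least $0.995$, the $kS$ sampled indices are distinct. Conditionally on this event, the run is ideal. Hence, with probability at least $0.995\cdot0.9-0.1>3/4$, all $f_\tau$ lie in $\mathcal R$ and the event in (c) holds.

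By averaging, we can fix $f_1,\dots,f_m\in\mathcal R$ for which this event has probability at least $3/4$. On it, the run coincides with the run on $\hat f_1,\dots,\hat f_m$. At each iterate, all $m$ gradients have inner product greater than $\epsilon$ with $u^*$, and so $\rho(w^s)>\epsilon$. $\square$

### A.4 PROOF OF THEOREM 5.1

Rescale the losses and the parameter so that $\epsilon=1$ and $L=G=K$. Then $\Delta\ge8K$. Put
$$n=\lfloor K^{1/130}\rfloor\ge k,\qquad r=\lfloor k/8\rfloor,\qquad d=4r,\qquad S=\lfloor n^{r/4}\rfloor .$$
Taking $k_0$ large makes $r$ and $n$ large. All $O(\cdot)$ constants are absolute.

Steps have length at most $2$. After moving a constant factor between $A$ and the learning rates, we may assume that $\|A\|\le1$ and $\beta_s\le2$ for $s<S$. Set $A=0$ on inputs that contain a gradient longer than $G$.

We use two elementary bounds for a standard Gaussian vector $Z$ in dimension $q\le n$:
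$$\mathbb P(\|Z\|>n)\le e^{-n^2/4},\qquad\mathbb P(\|Z\|<1/n)\le n^{-q}.\tag{6}$$

**The hidden parameter.** Let $b$ be uniform on the unit sphere, and $P_b=I-bb^\top$. Given $b$, draw $v\sim\mathcal N(0,n^{44}P_b)$ and $\ell\sim\mathcal N(n^8,n^{12})$ independently. Put
$$\mu=v+\ell b,\qquad\nu=v-\ell b .$$
Call $(b,v,\ell)$ *regular* if $\|v\|\le n^{23}$ and $|\ell-n^8|\le n^7$.

**The tasks.** Let $N=n^{54}$, $Q=n^2N$ and $\omega=n^{36}$. Fix two $C^2$ functions on $\mathbb R$.

- The bump $\chi:\mathbb R\to[0,1]$ is $Q$-periodic, vanishes outside $(0,3)+Q\mathbb Z$, equals $1$ on $[1,2]+Q\mathbb Z$, and has $\chi',\chi''=O(1)$.
- The staircase $h$ is nondecreasing, with $h(0)=0$ and $h(Q)=n^2$. Its derivative is $Q$-periodic and supported in $[1,2]+Q\mathbb Z$, and $h',h''=O(n^2)$. Note that $|h(t)-t/N|\le n^2$.

Given the hidden parameter, a task consists of independent $\zeta_1,\dots,\zeta_N\sim\mathcal N(0,P_b)$, phases $\phi_1,\dots,\phi_N$ uniform on $[0,Q]$, and $\alpha,\alpha'\sim\mathcal N(0,I_d)$. Define
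$$y_j=-2v+n^{22}\zeta_j,\qquad t_j=\langle y_j,w\rangle+\phi_j,\qquad\sigma=1+n^6\Big(1-\prod_j(1-\chi(t_j))\Big),$$
$$W=\frac1\omega\sum_{l=1}^d(\alpha_l\sin\omega w_l+\alpha_l'\cos\omega w_l),\qquad f(w)=\langle\mu,w\rangle+\sum_jh(t_j)+\sigma W .$$
With $\xi=\nabla W$, we have
$$\nabla f=\mu+\sigma\xi+\sum_ja_jy_j,\qquad a_j=h'(t_j)+n^6W\chi'(t_j)\prod_{l\ne j}(1-\chi(t_l)).\tag{7}$$
At any fixed $w$, the $t_j\bmod Q$ are independent, uniform, and independent of the $y_j$. By rotation invariance of each pair $(\alpha_l,\alpha'_l)$, the variables $\xi\sim\mathcal N(0,I)$ and $W\sim\mathcal N(0,d/\omega^2)$ are independent. In particular, the law of $\nabla f(w)$ does not depend on $w$.

The long-range slope of $f$ is close to $-\nu$. The next Lemma therefore says that the step $-A$ goes uphill on average.

**Lemma A.2.** *Let $\gamma=n^{-3}/2$. There is a regular hidden parameter for which $\mathbb E[\langle A,\nu\rangle-\gamma\|A\|]\ge-n^{-r/4}$, where the expectation is over one mini-batch.*

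*Proof.* We first average over the hidden parameter as well. Index the sampled tasks by $i$, and call the pair $(i,j)$ *active* if $t_{ij}\in(0,3)+Q\mathbb Z$. Only active pairs have $a_{ij}\ne0$. Let $E_0$ be the event that at most $r$ pairs are active. Since $3kN/Q\le3/n$,
$$\mathbb P(E_0^c)\le(3/n)^r/r!\le n^{-r}.$$

In Steps 1 and 2, we condition on all $t_{ij}\bmod Q$ and all $W_i$, and assume $E_0$. This does not change the law of the hidden parameter, the $y_{ij}$ or the $\xi_i$. By a fixed rule, select $r$ pairs that include all active ones, and let $Y$ be the list of their vectors $y_{ij}$. Put $z_i=\mu+\sigma_i\xi_i$. By (7), $A$ is a function of $(Y,z_1,\dots,z_k)$.

Call a task *quiet* if it has no active pair. There are at least $7r$ quiet tasks, and each has $\sigma_i=1$ and $g_i=z_i$.

*Step 1: the direction $b$ is hidden.* Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\mu,Y)$. Given $\ell$, the law of $(b,\mu,Y)$ is invariant under the orthogonal group. The map $(b,\mu,Y)\mapsto((2\Pi-I)b,\mu,Y)$ commutes with this group and preserves each orbit. It therefore preserves the law. As $A$ depends only on $\mu$, $Y$ and the independent $\xi_i$,
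$$\mathbb E\langle A,\ell b\rangle=\mathbb E\langle A,\ell\,\Pi b\rangle.\tag{8}$$
Both $v$ and $Y$ are orthogonal to $b$. Thus, any $x\in t\mu+\operatorname{span}Y$ has $\langle x,b\rangle=t\ell$ and $\|x\|\ge|t|\operatorname{dist}(v,\operatorname{span}Y)$. It follows that
$$\|\Pi b\|\le|\ell|/\operatorname{dist}(v,\operatorname{span}Y).\tag{9}$$
Given $(b,Y)$, the vector $v$ is Gaussian with mean in $\operatorname{span}Y$ and covariance $M^2P_b$, where $M=n^{22}/\sqrt{1+4r}\ge n^{21.5}$. Hence $\operatorname{dist}(v,\operatorname{span}Y)/M$ is distributed as the norm of a standard Gaussian vector in dimension $3r-1$.

*Step 2: the posterior mean of $\mu$.* This step is a form of Tweedie's formula (Efron, 2011). Given $(b,Y)$, the vector $\mu$ is Gaussian with some mean $\mu_0$ and covariance $\Sigma=M^2P_b+n^{12}bb^\top\succeq n^{12}I$. Let
$$e=\Sigma^{-1}(\mu-\mu_0),\qquad\Lambda=\sum_i\sigma_i^{-2}\in[1,k],\qquad\lambda_i=\sigma_i^{-2}/\Lambda .$$
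Given also the $z_i$, the log-density of $\mu$ has gradient $-e+\Lambda(\sum_i\lambda_iz_i-\mu)$, and this gradient has conditional mean zero. Combine this with (8) and $\nu=\mu-2\ell b$:
$$\mathbb E\langle A,\nu\rangle=\mathbb E\langle A,V\rangle,\qquad V=\sum_i\lambda_iz_i-e/\Lambda-2\ell\,\Pi b.\tag{10}$$
Setting $V=\nu$ on $E_0^c$ makes (10) hold without conditioning.

*Step 3: non-conflicting directions align with $V$.* Stack the $z_i$ of the first $7r$ quiet tasks as rows. Multiply on the left by a matrix whose $7r-1$ rows are orthonormal and orthogonal to the all-ones vector. This removes $\mu$ and leaves a standard Gaussian $(7r-1)\times4r$ matrix $\Xi$. The distance from a column of $\Xi$ to the span of the other columns is a Gaussian norm in dimension $3r$.

Let $E\subseteq E_0$ be the event on which:

- the hidden parameter is regular, and $\|e\|\le n^{-5}$;
- the $k$ vectors $(\alpha_i,\alpha_i')$ and the $r$ selected $\zeta_{ij}$ have norm at most $n$;
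- $\operatorname{dist}(v,\operatorname{span}Y)/M$ and the $d$ column distances are at least $1/n$.

By (6), $\mathbb P(E^c)\le2n^{-r}$. On $E$, we have $\|\xi_i\|\le n$, $|W_i|\le n^{-34}$, and $\|y_{ij}\|\le3n^{23}$ for active pairs. Also, $\|\Xi u\|\ge\|u\|_\infty/n\ge\|u\|/(n\sqrt d)$ for all $u$.

Assume $E$, and let $u$ be a unit vector with $\langle u,g_i\rangle\ge0$ for all $i$. The quiet tasks contribute
$$\sum_{i\text{ quiet}}\lambda_i\langle u,z_i\rangle\ge\frac1k\Big(\sum_{i\text{ quiet}}\langle u,z_i\rangle^2\Big)^{1/2}\ge\frac{\|\Xi u\|}k\ge n^{-3}.$$
For a task $i$ that is not quiet, there are two cases.

- If some $h'(t_{ij})\ne0$, then $\sigma_i=1+n^6$. Comparing with a quiet task $i'$ gives $\langle u,z_i\rangle\ge\langle u,z_i-z_{i'}\rangle\ge-2n\sigma_i$. Since $\lambda_i\le\sigma_i^{-2}$, we get $\lambda_i\langle u,z_i\rangle\ge-2n^{-5}$.
- Otherwise, use $\langle u,z_i\rangle\ge-\|g_i-z_i\|$. By (7), each active pair contributes $O(n^6\cdot n^{-34}\cdot n^{23})=O(n^{-5})$ to this norm.

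As there are at most $r\le n$ active pairs, these tasks contribute at least $-O(n^{-4})$ in total. Finally, $\|e/\Lambda\|\le n^{-5}$, and $\|2\ell\,\Pi b\|\le8n^{-4.5}$ by (9). Thus $\langle u,V\rangle\ge\gamma$, and so $\langle A,V\rangle\ge\gamma\|A\|$ on $E$.

*Step 4: choosing the parameter.* Both $\mathbb E\|V\|^2$ and $\mathbb E\|\nu\|^2$ are $O(n^{46})$. By (10) and Cauchy–Schwarz,
$$\mathbb E[\langle A,\nu\rangle-\gamma\|A\|]\ge-\mathbb E[(\|V\|+1)\mathbb 1_{E^c}]\ge-O(n^{23-r/2}).$$
Irregular parameters have probability at most $n^{-r}$, so they contribute only $O(n^{23-r/2})$ to the left side. Hence some regular parameter has conditional expectation at least $-O(n^{23-r/2})\ge-n^{-r/4}$. $\square$

*Proof.* (of Theorem 5.1) Fix the parameter from Lemma A.2, and let $\mathcal D$ be the law of $f$. Let $\mathcal R$ consist of the tasks for which $(\alpha,\alpha')$, every $\zeta_j$, and $N^{-1/2}\sum_j\zeta_j$ have norm at most $n$. We verify Lemma A.1 with $u^*=b$.

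For (a), (6) gives $\mathcal D(\mathcal R^c)\le(N+2)e^{-n^2/4}$, while $m\le100\,n^{2+n/16}$.

For (b), let $f\in\mathcal R$. Using $\|y_j\|\le3n^{23}$, $\|\xi\|\le n$, $|W|\le n^{-34}$ and $\|\nabla^2W\|\le n^{37}$, differentiation gives $\|\nabla f\|=O(n^{79})$ and $\|\nabla^2f\|=O(n^{126})$. Both are at most $K/2$. Since $y_j\perp b$,
$$\langle\nabla f,b\rangle=\ell+\sigma\langle\xi,b\rangle\ge n^8-n^7-(1+n^6)n>1 .$$
Next, $\mu+\frac1N\sum_jy_j$ is within $n^{23}/\sqrt N=n^{-4}\le\gamma/2$ of $-\nu$. Together with $|h(t)-t/N|\le n^2$ and $\phi_j/N\le n^2$, this gives
$$|f(w)+\langle\nu,w\rangle|\le\tfrac\gamma2\|w\|+n^{57}.\tag{11}$$
In particular, $f(0)\le\Delta/2$.

For (c), the outputs $u_0,u_1,\dots$ of $A$ in the ideal run are i.i.d., because the gradient law does not depend on $w$. Let $X_s=\langle u_s,\nu\rangle-\frac\gamma2\|u_s\|$. Then $|X_s|\le n^{24}\|u_s\|$, and Lemma A.2 gives $\mathbb EX_s\ge\frac\gamma2\mathbb E\|u_s\|-n^{-r/4}$.

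Put $\theta_s=n^{-52}\beta_s$, so that $\theta_sn^{48}\le\gamma/2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\|u_s\|\le1$,
$$\mathbb Ee^{-\theta_sX_s}\le1-\theta_s\big(\tfrac\gamma2\mathbb E\|u_s\|-n^{-r/4}\big)+\theta_s^2n^{48}\,\mathbb E\|u_s\|\le1+n^{-r/4}.$$
The maximal inequality for nonnegative supermartingales now gives
$$\mathbb P\Big(\min_{s\le S}\sum_{j<s}\beta_jX_j\le-n^{53}\Big)\le(1+n^{-r/4})^Se^{-n}\le e^{1-n}.$$
Outside this event, (11) yields $f(w^s)\ge\sum_{j<s}\beta_jX_j-n^{57}\ge-2n^{57}\ge-\Delta/4$ for all $f\in\mathcal R$ and $s<S$. Thus the solver fails for $S\ge K^{ck}$ iterations. $\square$

### A.5 PROOF OF THEOREM 5.2

We use the $\epsilon$-net theorem (Blumer et al., 1989) in the following form. For any distribution on $\mathbb R^d$ and $n\ge\max\{d+1,8/p\}$, the probability that $n$ independent samples all miss some half-space of measure greater than $p$ is at most $2\big(\frac{2en}{d+1}\big)^{d+1}2^{-pn/2}$. Fix an absolute integer $C_1$ such that this bound is at most $e^{-d}$ for $p=1/17$ and $n=C_1d$.

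Let $d=\lfloor k/(C_1+1)\rfloor$ and $C_2=2(C_1+1)$, so that $k\le C_2d$. Choose an absolute constant $a\ge2$ large enough, and then $q\in(0,1)$ small enough, so that
$$\theta=\frac1{8(a+1)}\qquad\text{satisfies}\qquad4C_2e^{-a^2/2}\le\frac{\theta^2}{16},\qquad7qC_2\le\frac{\theta^2}8 .$$
Put $\kappa=q/(2+q)$ and $\eta=\kappa/(2a+2)$.

We first build a function whose long-range slope involves all coordinates, but whose gradient is bounded and typically very sparse.

**Lemma A.3.** *There are an $O(d)$-smooth function $\Phi:\mathbb R^d\to\mathbb R$ and a random vector $\vartheta$ such that:*

*(i) $\|\nabla\Phi\|_1\le1$ and $\Phi(t)=\frac\kappa d\sum_jt_j+O(d)$, uniformly in $t$.*

*(ii) The law of $\pi=\nabla\Phi(t+\vartheta)$ does not depend on $t$, and $\mathbb Ee^{|\operatorname{supp}\pi|}\le e^{7q}$.*

*Proof.* Let $Q=d/q$. Take a $C^2$ function $\psi$ with $\psi(0)=0$, $\psi(Q)=1/2$, $0\le\psi'\le1$ and $\psi''=O(1)$, whose derivative is $Q$-periodic and supported in $[0,1]+Q\mathbb Z$. Define $\Phi(t)$ as the unique solution of
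$$\Phi=\sum_j\psi(t_j-\Phi),$$
and put $x=t-\Phi(t)\mathbf 1$. Implicit differentiation gives
$$\partial_j\Phi=\frac{\psi'(x_j)}{1+\sum_l\psi'(x_l)} .$$
Hence $\|\nabla\Phi\|_1\le1$. The maps $t\mapsto x$ and $x\mapsto\nabla\Phi$ are both $O(\sqrt d)$-Lipschitz, so $\Phi$ is $O(d)$-smooth. Substituting $\psi(x_j)=x_j/(2Q)+O(1)$ into the defining equation proves (i).

The inverse of $t\mapsto x$ is $T(x)=x+\mathbf 1\sum_j\psi(x_j)$, with Jacobian determinant $1+\sum_j\psi'(x_j)$. It satisfies $T(x+Qe_j)=T(x)+Qe_j+\frac12\mathbf 1$. Thus, $T$ induces a diffeomorphism from $\mathbb R^d/Q\mathbb Z^d$ to $\mathbb R^d/\Gamma$, where $\Gamma$ is the lattice generated by the vectors $Qe_j+\frac12\mathbf 1$.

Let $\vartheta$ be uniform on a fundamental domain of $\Gamma$. For every $t$, the point $T^{-1}(t+\vartheta)\bmod Q$ then has density proportional to $1+\sum_j\psi'(x_j)$. Relative to the uniform law, this density is at most $1+|\operatorname{supp}\pi|\le e^{|\operatorname{supp}\pi|}$. Therefore,
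$$\mathbb Ee^{|\operatorname{supp}\pi|}\le\mathbb E_{\rm unif}\,e^{2|\operatorname{supp}\pi|}\le\big(1+(e^2-1)/Q\big)^d\le e^{7q}.\qquad\square$$

**The tasks.** Write $w=(w_0,w')\in\mathbb R\times\mathbb R^d$. The hidden parameter $b$ is uniform on $\{\pm1\}^d$. Let $t(w)_j=b_jw'_j-w_0/\sqrt d$.

Given $b$, a task consists of three independent variables: the shift $\vartheta$, a phase $\phi$ uniform on $[0,2\pi]$, and a uniform $\zeta\in\{\pm1\}^d$ conditioned on $|\langle\zeta,b\rangle|\le a\sqrt d$. Its loss is
$$f(w)=\Phi(t(w)+\vartheta)-\Phi(\vartheta)+\eta\Big[\frac{(a+1)w_0}{\sqrt d}+\sin\Big(\frac{\langle\zeta,w'\rangle}{\sqrt d}+\phi\Big)\Big].$$
At every $w$, the gradient has the form
$$\nabla f=\sum_j\pi_j\Big(-\frac1{\sqrt d},\,b_je_j\Big)+\frac\eta{\sqrt d}\,(a+1,\ \zeta\cos\phi').\tag{12}$$
Here $\pi$ has the law in Lemma A.3, $\phi'$ is a uniform angle, and $\pi$, $\phi'$ and $(b,\zeta)$ are independent. By Lemma A.3(i) and $\eta(a+1)=\kappa/2$,
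$$f(w)=\frac\kappa{\sqrt d}\Big(\frac{\langle b,w'\rangle}{\sqrt d}-\frac{w_0}2\Big)+O(d).\tag{13}$$

**Lemma A.4.** *Let $u=(u_0,u')$ be the output of a non-conflicting aggregator on $k$ gradients of the form (12). With probability at least $1-3e^{-\theta^2d/16}$ over $b$ and the mini-batch, $\langle b,u'\rangle/\sqrt d\le u_0/2$.*

*Proof.* First remove the conditioning on the $\zeta_i$, so that they are independent of $b$. We exclude three events.

(1) By Lemma A.3(ii) and Markov's inequality, the supports of the $k$ vectors $\pi$ have total size at most $\theta^2d/4$, except with probability $e^{7qk-\theta^2d/4}\le e^{-\theta^2d/8}$. Let $J$ be the union of these supports. At least $k-d\ge C_1d$ tasks then have $\pi=0$.

(2) For a unit vector $e$, the Paley–Zygmund inequality and $\mathbb E\langle\zeta,e\rangle^4\le3$ give $\mathbb P(|\langle\zeta,e\rangle|\ge\frac12)\ge\frac3{16}$. Each of the events $\cos\phi'\ge\frac12$ and $\cos\phi'\le-\frac12$ has probability $\frac13$. Thus,
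$$\mathbb P\big(\langle\zeta\cos\phi',e\rangle\le-\tfrac14\big)\ge\tfrac1{16}.$$
By the $\epsilon$-net theorem, except with probability $e^{-d}$, every such half-space is hit by a task with $\pi=0$. Since $u$ does not conflict with any of these tasks, (12) gives $(a+1)u_0\ge\|u'\|/4$. Equivalently, $u_0\ge2\theta\|u'\|$.

(3) Condition on all $\pi$, $\phi'$, $\zeta$ and on $(b_j)_{j\in J}$. This determines $u$, while the other signs $b_j$ remain independent and uniform. By Hoeffding's inequality, $\sum_{j\notin J}b_ju'_j\le\frac\theta2\sqrt d\,\|u'\|$, except with probability $e^{-\theta^2d/8}$. The coordinates in $J$ add at most $\sqrt{|J|}\,\|u'\|\le\frac\theta2\sqrt d\,\|u'\|$.

Together, these give $\langle b,u'\rangle/\sqrt d\le\theta\|u'\|\le u_0/2$, except with probability $3e^{-\theta^2d/8}$.

Each conditioning event has probability at least $1-2e^{-a^2/2}$, again by Hoeffding's inequality. Restoring the conditioning therefore multiplies the failure probability by at most
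$$(1-2e^{-a^2/2})^{-k}\le\exp(4ke^{-a^2/2})\le e^{\theta^2d/16}.\qquad\square$$

*Proof.* (of Theorem 5.2) By (12), $\|\nabla f\|\le\sqrt2+\eta(a+2)\le2$. Also, $f$ is $C_3d$-smooth for an absolute constant $C_3$. Rescale so that $G=2$ and $L=2C_3d$. Then $\epsilon=2/K$ and $\Delta\ge2Cd/C_3$.

Take $S=\lfloor e^{\theta^2d/16}/30\rfloor$, let $\mathcal R$ contain all the tasks, and put $u^*=(1,b/\sqrt d)/\sqrt2$. The first sum in (12) is orthogonal to $u^*$, so
$$\langle\nabla f,u^*\rangle\ge\frac\eta{\sqrt{2d}}>\epsilon$$
when $k\le cK^2$ and $c$ is small. As $f(0)\le\eta$, conditions (a) and (b) of Lemma A.1 hold.

In the ideal run, the joint law of $b$ and the current mini-batch is the same in every iteration, however $w^s$ was chosen. By Lemma A.4 and a union bound, all $S$ outputs satisfy $\langle b,u'\rangle/\sqrt d\le u_0/2$ with probability at least $0.9$. Fix a value of $b$ for which this remains true.

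Every iterate is a nonpositive combination of these outputs. On this event, the linear term in (13) is therefore nonnegative at every iterate, and $f(w^s)\ge-O(d)\ge-\Delta/4$ when $C$ is large. This is condition (c). Hence the solver fails for $S\ge e^{ck}$ iterations. $\square$
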